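\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rema}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}

\title{A Short Proof of the Core Regret Bound in Housing Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a housing market, agents who each own one indivisible good trade without money. \citet{lin} proved that $N$ agents who learn their preferences from noisy rewards can reach the core without a central platform, each with regret $\mathcal{O}(N\log T/\Delta^2)$ over $T$ rounds, where $\Delta$ is the smallest preference gap. We give a simpler proof with smaller constants. Its statistical part is a single one-sided inequality for goods that are adjacent in a ranking. Its coordination part is the observation that an agent who is still exploring is seen by every owner, so silence tells everyone at once that learning is over. The result is a four-line algorithm with no doubling schedule, status rounds or proposal chains. The same inequality also proves Lin's theorem as stated, for the original algorithm.
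\end{abstract}

\section{Introduction}\label{sec:intro}

The housing market of \citet{ss} describes exchange without prices, as in the reassignment of student rooms or of donor kidneys. Every agent brings one house and ranks all of them. When the rankings are strict, exactly one allocation is safe from deviations by coalitions, and Gale's Top Trading Cycle (TTC) algorithm finds it \citep{rp}.

Agents may have to try houses before they can rank them. \citet{lin} modeled this as a multi-player bandit problem, with agents as players and houses as arms, and measured each player's loss against her house in the core. The main theorem of that paper (Theorem~1 there) concerns a decentralized algorithm, Explore-then-YRMH-IGYT. It states that every player $p_i$ has regret
\begin{equation}\label{eq:lin}
\Reg_i(T)\le\left(\frac{192N\log T}{\Delta^2}+N\log\frac{192N\log T}{\Delta^2}+3N^2\right)\Delta_{i,\max},
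\end{equation}
where $\Delta_{i,\max}\le1$ is her largest possible expected loss in one round. The proof uses seven lemmas, which deal with confidence intervals, a doubling schedule of exploration and communication, and a distributed search for trading cycles. We know of no other proof.

We show that one lemma is enough, and that the schedule and the distributed search can be removed. Our contributions are the following.
\begin{itemize}
\item We reduce the learning problem to one inequality, on the difference between the estimates of two arms that are adjacent in the true ranking (Lemma~\ref{lem:main}). It shows both that a player stops soon and that she stops with the right ranking.
\item We give a four-line decentralized algorithm with regret at most $(32N\log T/\Delta^2+2N^2)\Delta_{i,\max}$ (Theorem~\ref{thm:new}). One action, a cyclic tour of the arms, serves for sampling, for synchronizing and for sharing rankings. The players do not need the public list of available arms that Lin assumes.
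\item We deduce from the same lemma that Lin's own algorithm has regret at most $(125N\log T/\Delta^2+2N^2)\Delta_{i,\max}$ (Theorem~\ref{thm:old}). This implies \eqref{eq:lin} exactly as stated.
\end{itemize}
Beyond Lemma~\ref{lem:main}, both proofs use only the subgaussian tail bound and the fact that TTC finds the core. The original proof uses these two facts as well. Lin's lower bound and centralized algorithm are separate results, which we do not revisit.

\section{Related Work}\label{sec:related}

\paragraph{Multi-player Bandit Learning}
Using arm choices as messages is an established technique \citep{nkj,bp}. In \citet{tib}, players exchange estimates and then each solves the assignment problem locally. We follow that pattern, with rankings in place of estimates. Our stopping rule is of a classical kind, which compares a difference of empirical means with a shrinking threshold \citep{emm,glk}. Our two signals are also familiar from other settings: silence certifies that nobody is active in beeping networks \citep{ck}, and encoding a symbol by an arrival time is pulse-position modulation. What we add is that, in a housing market, the round-robin tour already carries both signals.

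\paragraph{Bandits in Two-sided Matching Markets}
\citet{lmj} proved regret bounds against stable matchings. Decentralized algorithms with logarithmic player-optimal regret were given by \citet{zwf}, who communicate through collisions, and by \citet{kl}. The first phase of Lin's algorithm is close to that of Kong and Li, with round-robin sampling, an interval test and doubling sub-phases. We keep the round-robin sampling and the usual explore-then-commit accounting of regret.

The nearest precedent for our algorithm is due to \citet{pg}. They avoid doubling by assuming a shared blackboard, on which each participant marks that she has finished. We obtain the same effect from the feedback that owners already receive.

\section{Problem Setting}\label{sec:setting}

We use the model of \citet{lin}. There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_N$, and $p_i$ owns $a_i$. Arm indices are read modulo $N$. The players know the indices and the horizon $T$, and they share a clock. We take $N,T\ge2$, since \eqref{eq:lin} is undefined otherwise. Logarithms are natural unless a base is shown.

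Player $p_i$ has an unknown utility $U(i,j)\in[0,1]$ for $a_j$, and her $N$ utilities are distinct. In each round she proposes to one arm or abstains. Each owner sees the set of players who propose to her own arm. If $p_i$ is the only applicant to $a_j$, she is matched to it and observes a fresh, independent, $1$-subgaussian reward $X_i(t)$ with mean $U(i,j)$. If she collides with another applicant or abstains, then $X_i(t)=0$.

\begin{defn}[Core]
A coalition \emph{blocks} a matching if its members can redistribute their own arms so that none of them is worse off and at least one is better off. The \emph{core} is the set of matchings that no coalition blocks.
\end{defn}

With strict preferences, the core consists of a single matching $\mu^*$ \citep{rp}. The \emph{core regret} of $p_i$ is
\[
\Reg_i(T)=T\,U(i,\mu^*(p_i))-\E\Big[\sum_{t=1}^T X_i(t)\Big].
\]
Given the proposals in a round, her expected loss in that round is at most $\Delta_{i,\max}:=U(i,\mu^*(p_i))$, and it is zero if $\mu^*$ is played. So if, outside some event $\mathcal{B}$, the matching $\mu^*$ is played in all rounds $t$ with $\tau<t\le T$, then
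\begin{equation}\label{eq:etc}
\Reg_i(T)\le\big(\tau+T\,\Prob(\mathcal{B})\big)\,\Delta_{i,\max}.
\end{equation}

\paragraph{Offline Top Trading Cycles}
Each remaining player points to the owner of her favorite remaining arm. Some cycle of pointers is chosen, and its members leave with the arms they asked for. This is repeated until nobody remains. On the true rankings the outcome is $\mu^*$, whichever cycles are chosen (Lemma~\ref{lem:ttc}).

\section{Decentralized Algorithm}\label{sec:new}

Divide time into \emph{sweeps} of $N$ rounds. A player \emph{sends} a number $c\in\{1,\dots,N\}$ during a sweep by proposing to $a_{c+r}$ in its $r$-th round, for $r=1,\dots,N$. Sending has two properties.
\begin{itemize}
\item \emph{It samples.} If all senders use different numbers, they never collide, and each gets one reward from every arm.
\item \emph{It broadcasts.} Each owner $p_j$ sees each sender exactly once, in some round $r$, and recovers her number as $c\equiv j-r \pmod N$. Collisions do not interfere, because the owner sees all applicants.
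\end{itemize}

\begin{algorithm}[ht]
\caption{Explore-then-Announce (for player $p_i$)}\label{alg:new}
\begin{algorithmic}[1]
\State \textbf{Explore.} Send $i$ in sweeps $n=1,2,\dots$. Stop after the first sweep $n$ at which every two of your $N$ empirical means differ by more than $\sqrt{8\log T/n}$. Rank the arms by these means.\label{line:explore}
\State \textbf{Wait.} Abstain until a whole sweep has passed with no application to $a_i$.\label{line:wait}
\State \textbf{Announce.} In the next $N-1$ sweeps, send the indices of your top $N-1$ arms in order. Read the other players' rankings from the applications to $a_i$.\label{line:announce}
\State \textbf{Commit.} Run offline TTC on the $N$ rankings. Propose to your assigned arm in every remaining round.
\end{algorithmic}
\end{algorithm}

\begin{rema}
A player following Algorithm~\ref{alg:new} observes only her own rewards and the applications to her own arm. She needs no knowledge of the preference gaps.
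\end{rema}

\subsection{Theoretical Analysis}\label{sec:analysis}

\begin{defn}[Minimum Preference Gap]
Let $\Delta=\min_i\min_{j\ne k}|U(i,j)-U(i,k)|$, so that $0<\Delta\le1$. This is the quantity $\Delta_{\min}$ of \citet{lin}.
\end{defn}

\begin{thm}\label{thm:new}
Under Algorithm~\ref{alg:new}, every player $p_i$ has
\[
\Reg_i(T)\le\left(\frac{32N\log T}{\Delta^2}+2N^2\right)\Delta_{i,\max}.
\]
\end{thm}

The first term pays for exploration. The second pays for the silent sweep, the announcements and the chance of a bad estimate.

The $s$-th exploration pull of $p_i$ goes to $a_{i+s}$. Draw the rewards of these pulls in advance for all $s\ge1$, whether or not the pulls are made. For $s\ge N$, let $\hat U_s(i,j)$ be her average reward from $a_j$ among the first $s$ pulls, and put
\[
\eps_s=\sqrt{\frac{8\log T}{\lfloor s/N\rfloor}}.
\]
Call her estimates $\hat U_s(i,\cdot)$ \emph{$w$-separated} if every two of them differ by more than $w$. After sweep $n$, Line~\ref{line:explore} thus tests for $\eps_{nN}$-separation. The one inequality we need is
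\begin{equation}\label{eq:key}
\hat U_s(i,j)-\hat U_s(i,k)>\Delta-\eps_s
\qquad\text{whenever $p_i$ truly ranks $a_j$ directly above $a_k$.}
\end{equation}
Let $\F$ be the event that \eqref{eq:key} fails for some player, some such pair and some $s$ with $N\le s\le T$. Lemma~\ref{lem:main}, stated after the proof, records its consequences.

\begin{proof}[Proof of Theorem~\ref{thm:new}]
An exploring player visits every arm in every sweep. So while anyone explores, nobody gets past Line~\ref{line:wait}, and there are no collisions. The first sweep without an explorer is silent at every arm. All players therefore begin Line~\ref{line:announce} together, and they commit to the TTC outcome of their rankings exactly $N$ sweeps after the last explorer stops.

Let $n=\lceil32\log T/\Delta^2\rceil$ and $\tau=N(n+N)$. We claim that, outside $\F$, the matching $\mu^*$ is played in all rounds $\tau<t\le T$. We may assume $\tau<T$. Since $\eps_{nN}\le\Delta/2$, every player stops within $n$ sweeps by Lemma~\ref{lem:main}(b). She stops with her true ranking by Lemma~\ref{lem:main}(a). This proves the claim. Now apply \eqref{eq:etc}, with
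\[
\tau+T\,\Prob(\F)\le\frac{32N\log T}{\Delta^2}+N+N^2+N(N-1)=\frac{32N\log T}{\Delta^2}+2N^2.\qedhere
\]
\end{proof}

The lemma is proved in Appendix~\ref{app:main}.

\begin{lem}[Separation]\label{lem:main}
We have $\Prob(\F)\le N(N-1)/T$. Outside $\F$, for every player $p_i$ and every $N\le s\le T$:
\begin{itemize}
\item[(a)] if the estimates $\hat U_s(i,\cdot)$ are $\eps_s$-separated, then they are in the true order;
\item[(b)] the estimates $\hat U_s(i,\cdot)$ are $(\Delta-\eps_s)$-separated.
\end{itemize}
\end{lem}

\section{The Original Algorithm}\label{sec:old}

We now prove \eqref{eq:lin} for Explore-then-YRMH-IGYT itself \citep[Algorithm~1]{lin}. That algorithm has two phases.

\paragraph{Phase 1}
Sub-phase $\ell=1,2,\dots$ begins with $2^\ell$ exploration rounds, in which $p_i$ proposes to $a_{i+t}$ at time $t$. She then places an interval of radius $\sqrt{6\log T/\max\{T_{i,j},1\}}$ around her empirical mean for each arm $a_j$, where $T_{i,j}$ counts her exploration pulls of that arm. She \emph{passes} if the $N$ intervals are pairwise disjoint, and in that case she ranks the arms by their empirical means. In the next $N$ rounds, those who passed propose to $a_1,\dots,a_N$ in turn, while the others abstain. Each owner sees $N$ applicants exactly when everyone has passed. When this happens, all players move to Phase~2 at the end of the sub-phase.

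\paragraph{Phase 2}
This phase adapts the ``you request my house, I get your turn'' mechanism of \citet{as}, and it assumes that the set of remaining arms is public. It runs in epochs. In each epoch, the remaining player of least index proposes to her favorite remaining arm. In the next round the owner of that arm does likewise, and so on. The epoch ends when a proposal reaches a player who has already proposed in it. The players on the resulting cycle commit to the arms they requested, and their own arms are withdrawn.

\begin{thm}\label{thm:old}
Under Explore-then-YRMH-IGYT, every player $p_i$ has
\[
\Reg_i(T)\le\left(\frac{125N\log T}{\Delta^2}+2N^2\right)\Delta_{i,\max}.
\]
In particular, \eqref{eq:lin} holds.
\end{thm}

\begin{proof}
Put $x=\log T/\Delta^2\ge\log 2>2/3$ and $m=\lceil60x\rceil$, so that $2m\le123x$. We may assume $2Nm\le T$, since otherwise the bound $\Reg_i(T)\le T\Delta_{i,\max}$ suffices. Each communication stage lasts $N$ rounds, so the $s$-th exploration pull of $p_i$ again goes to $a_{i+s}$, without collision, and Lemma~\ref{lem:main} applies.

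\emph{The test.} After $s\ge N$ pulls, every $T_{i,j}$ lies between $\lfloor s/N\rfloor$ and $2\lfloor s/N\rfloor$. Hence the sum of any two radii lies between $\eps_s$ and $\sqrt3\,\eps_s$. Outside $\F$ and for $s\le T$, a player who passes therefore has her true ranking, by Lemma~\ref{lem:main}(a). By Lemma~\ref{lem:main}(b), everyone passes once $(1+\sqrt3)\eps_s\le\Delta$. This holds for $s\ge Nm$, because $8(1+\sqrt3)^2<60$.

Phase~1 can end after $s<N$ pulls only on the event $\F'$ that the first two rewards of $p_1$ differ by more than $\sqrt{24\log T}$. Their means differ by at most $1$, and $\sqrt{24\log T}\ge1+\sqrt{8\log T}$. So $\Prob(\F')\le2/T^2$ by Lemma~\ref{lem:tail}, and $T\,\Prob(\F\cup\F')\le N^2$.

\emph{The count.} Work outside $\F\cup\F'$. The $\ell$-th test comes after $s_\ell$ pulls, where $s_0=0$ and $s_\ell=2(s_{\ell-1}+1)$. The first $\ell$ with $s_\ell\ge Nm$ thus satisfies $2^\ell\le s_\ell\le2Nm\le T$. So Phase~1 ends, with the true rankings, within
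\[
s_\ell+N\ell\le2Nm+N\log_2T\le125Nx
\]
rounds. An epoch of Phase~2 follows the TTC pointers until a player repeats, so it removes one TTC cycle in at most $N$ rounds. After at most $N$ epochs, everyone is committed to $\mu^*$. Apply \eqref{eq:etc} with $\tau=125Nx+N^2$.

Finally, \eqref{eq:lin} follows because its middle term $N\log(192Nx)$ is positive.
\end{proof}

\begin{rema}
As in Lin's analysis, we let the withdrawal of a cycle take effect before the next round. Allowing $N$ further rounds per epoch to notify its members would replace $2N^2$ by $3N^2$, which still gives \eqref{eq:lin}.
\end{rema}

\section{Conclusion and Discussion}\label{sec:conclusion}

The decentralized core regret bound follows from the single inequality \eqref{eq:key} and a count of rounds. When players fall silent on finishing and then announce their rankings, the count is just the exploration time plus $N$ sweeps. The argument extends in two directions.

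\paragraph{Other Allocation Rules}
Algorithm~\ref{alg:new} uses TTC only in its last line. Theorem~\ref{thm:new} therefore holds for any fixed map from profiles of rankings to matchings, with regret measured against its value on the true profile.

\paragraph{Weaker Feedback}
Suppose an owner learns only whether her arm received an application. Lines~\ref{line:explore} and~\ref{line:wait} work as before, and the players can announce one after another at a cost of at most $N^3$ extra rounds. Since $N$ utilities in $[0,1]$ force $(N-1)\Delta\le1$, we have $N^3\le4N/\Delta^2$. The regret thus remains $\mathcal{O}(N\log T/\Delta^2)$.

\appendix

\section{Proof of Lemma~\ref{lem:main}}\label{app:main}

\begin{proof}
The left side of \eqref{eq:key} has mean at least $\Delta$. It is the difference of two independent averages, each of a fixed number of rewards that is at least $\lfloor s/N\rfloor$. By Lemma~\ref{lem:tail}, each instance of \eqref{eq:key} fails with probability at most $\exp(-\lfloor s/N\rfloor\eps_s^2/4)=T^{-2}$. There are at most $TN(N-1)$ instances, so $\Prob(\F)\le N(N-1)/T$. Now assume \eqref{eq:key}.

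(a) Each difference in \eqref{eq:key} exceeds $-\eps_s$. If its absolute value exceeds $\eps_s$, it must be positive. So the estimates decrease along the true ranking.

(b) If $\Delta<\eps_s$, there is nothing to prove. Otherwise the estimates drop by more than $\Delta-\eps_s\ge0$ at every step along the true ranking.
\end{proof}

\section{Technical Lemmas}\label{app:tech}

Both facts below are standard. A random variable $Z$ is $\sigma$-subgaussian if $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

\begin{lem}[{\citealp[Theorem~5.3 and Lemma~5.4]{ls}}]\label{lem:tail}
Take two fixed, disjoint groups from a family of independent $1$-subgaussian variables, each group having at least $n$ members. Let $D$ be the difference of their averages. Then $D$ is $\sqrt{2/n}$-subgaussian. Hence, for $\eps>0$, each of $\Prob(D\le\E D-\eps)$ and $\Prob(D\ge\E D+\eps)$ is at most $e^{-n\eps^2/4}$.
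\end{lem}

\begin{lem}[{\citealp{ss,rp}}]\label{lem:ttc}
Every run of TTC on the true rankings returns $\mu^*$.
\end{lem}

\begin{proof}
Every remaining player points to a remaining player, so a cycle always exists and the run ends in a matching. Suppose that $C$ is the first removed cycle on which this matching differs from $\mu^*$. Then $\mu^*$ gives the arms removed before $C$ to the players removed before $C$. So it gives each member of $C$ an arm that was still available when $C$ was removed. By trading along $C$, each member gets her favorite such arm, and at least one is strictly better off. Thus $C$ blocks $\mu^*$, a contradiction.
\end{proof}

\end{document}
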